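# Variable-Width Feature Maps for Shift-Invariant Kernels: $l$ Features with the Hinge Risk of $l^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

With $l$ random Fourier features, a linear model matches the hinge risk of a kernel SVM to within $O(1/\sqrt l)$. Chen *et al.* proposed compressing $l^2$ such features into $l$ by a data-dependent embedding. We determine when this quadratic saving carries over to the risk. For maps of fixed width it does not. To compete within $\varepsilon$ with all Gaussian-kernel machines of norm $B$, every label-independent map needs $\tilde\Omega(B^2/\varepsilon^2)$ features. If the width may vary, the saving holds for every shift-invariant kernel: an expected $O(B^2/\varepsilon)$ plain Fourier features suffice at every input. This is optimal up to logarithms among all adaptively read, label-independent feature pools of polynomial size and logarithmic precision. Thus the $n^{-1/2}$ rate of the SVM needs about $\sqrt n$ features per prediction rather than $n$. We also determine, up to logarithms, the optimal count for a given kernel spectrum.

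## 1 Introduction

Random Kitchen Sinks (RKS) replace a shift-invariant kernel by $l$ random Fourier features. For a Lipschitz loss and $n$ examples, the excess risk is $O(1/\sqrt n+1/\sqrt l)$ [Rahimi and Recht, 2007; 2009]. Keeping the accuracy of a kernel SVM therefore calls for $l\approx n$, and a prediction costs about as much as it did with the kernel.

Chen *et al.* [2015] set out to remove this obstacle. Their training-efficient feature map (TEFM) compresses $l^2$ Fourier features into a matrix $\mathbf G$ with $l$ columns, for which they state the bound $\|\mathbf K-\mathbf G\mathbf G^T\|=O(n/l)$. They deduce a gap of $O(1/l)$ in the regularized training objective. The constant in that gap is inversely proportional to the regularization parameter, and tuning the parameter gives back $O(1/\sqrt l)$. The motivating question therefore remains. Can $l$ features give an SVM the risk of $l^2$, with no assumption on the data?

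The answer depends on whether $l$ is the number of features or its expectation. Our contributions are as follows.

- First, we show that RKS with a *random width* of mean $O(l\log l)$ has excess risk $\tilde O(1/\sqrt n+1/l)$ (Theorems 1 and 4). A sequential variant reproduces the loss of any given machine to within $O(1/l)$ with $O(l)$ features on average. At the price of logarithms it extends to every bounded kernel (Theorem 2).
- Second, we prove matching lower bounds. At fixed width, no label-independent map improves the RKS rate by more than logarithms in the worst case, even if it is data-dependent. At variable width, the quadratic saving is the most that is possible (Theorem 5).
- Third, we find what data dependence adds. The optimal fixed width is a count of kernel eigenvalues, while the optimal mean width is a sum of their square roots (Theorems 3 and 6).

The upper bounds concern expected risk, and the predictors are randomized. They speed up prediction after ordinary convex training. Theorem 4 also reduces the features computed during training, but its objective is nonconvex, so we do not claim a faster training algorithm.

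Section 2 reviews related work. Section 3 gives the algorithms and their analysis, Section 4 proves the lower bounds, and Section 5 concludes.

**Notation.** The kernel satisfies $k(\mathbf x,\mathbf x)\le1$ and has reproducing kernel Hilbert space $\mathcal H$. Inputs have law $\mu$, and labels are $y=\pm1$. The hinge risk is $R(g)=\mathbb E(1-yg(\mathbf x))_+$, where the expectation includes any randomness in $g$. We write $\mathrm{clip}(t)=\max(-1,\min(1,t))$. Throughout, $f\in\mathcal H$ has $\|f\|_{\mathcal H}\le B$, with $B\ge1$ and $0<\varepsilon\le1/2$. The letters $c,C$ denote positive absolute constants that may change between uses.

## 2 Related Work

### 2.1 Feature Counts for Kernel Machines

For the squared loss, $O(\sqrt n\log n)$ random features give the $n^{-1/2}$ rate [Rudi and Rosasco, 2017]. For the hinge loss, the bounds we know use order $n$ features in the worst case. They improve only under eigenvalue decay or low-noise assumptions [Bach, 2017; Sun *et al.*, 2018; Li *et al.*, 2021]. Under label noise, the number of support vectors also grows linearly [Steinwart, 2003]. Cesa-Bianchi *et al.* [2015] give lower bounds for kernel budgets and low-rank approximations when the output is a kernel expansion. Our lower bounds allow much more general predictors.

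Cotter *et al.* [2013] obtain classification error at most about $R(f)$ from $O(B^2)$ support vectors. Our target is stronger. A $[-1,1]$-valued predictor $g$ defines a randomized classifier with error $R(g)/2$, so we obtain error $(R(f)+\varepsilon)/2$. The factor matters because the smallest possible hinge risk is twice the Bayes error.

### 2.2 Estimation with a Random Number of Samples

Several of our ingredients come from simulation.

- Bernoulli factories sample from a function of an unknown mean. Nacu and Peres [2005] handle Lipschitz functions with a heavy-tailed sample size, and Huber [2016] obtains cost of order $1/\varepsilon$ for linear functions with slack $\varepsilon$.
- Choosing an accuracy level at random is the idea of randomized multilevel Monte Carlo [Rhee and Glynn, 2015].
- Sampling more heavily near a threshold appears in nested simulation [Broadie *et al.*, 2011; Giles and Haji-Ali, 2019].

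We also use standard threshold rounding [Bertsimas *et al.*, 1999]. DeCoste [2002] stopped SVM evaluations early as a practical speedup. To our knowledge, the distribution-free risk guarantees below, their separation from all fixed-width maps, and the spectral characterization are new.

## 3 Variable-Width Feature Maps

### 3.1 Methods and Algorithms

Let $k$ be continuous and shift-invariant on $\mathbb R^m$, normalized so that $k(\mathbf x,\mathbf x)=1$. Let $\omega=(\mathbf z,\theta)$, with $\mathbf z$ drawn from its spectral distribution and $\theta$ uniform on $[0,2\pi]$. Put $\phi(\mathbf x,\omega)=\sqrt2\cos(\mathbf z^T\mathbf x+\theta)$. Then $k(\mathbf x,\mathbf x')=\mathbb E\,\phi(\mathbf x,\omega)\phi(\mathbf x',\omega)$, and every $f\in\mathcal H$ can be written as
$$f(\mathbf x)=\mathbb E\,\beta(\omega)\phi(\mathbf x,\omega),\qquad \mathbb E\beta^2=\|f\|_{\mathcal H}^2 .$$
For a trained machine $f=\sum_i\alpha_ik(\mathbf x_i,\cdot)$, take $\beta=\sum_i\alpha_i\phi(\mathbf x_i,\cdot)$. With independent $\omega_1,\omega_2,\dots$, the estimate $\hat f_d(\mathbf x)=\frac1d\sum_{s\le d}\beta(\omega_s)\phi(\mathbf x,\omega_s)$ satisfies
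$$\mathbb E\hat f_d(\mathbf x)=f(\mathbf x),\qquad \operatorname{Var}\hat f_d(\mathbf x)\le 2B^2/d.\tag{1}$$

Unbiased noise changes the mean of a smooth function by the order of its variance. At a corner, it changes the mean by the order of its standard deviation. We therefore split $\mathrm{clip}$ into smooth pieces. The pieces near the corners need many features, but they are small and so are rarely needed.

Fix an integer $l\ge2$ and let $J=\lceil\log_2l\rceil$. For $0\le j\le J$, define an even function $\chi_j(t)$ in terms of $u=1-|t|$ as follows.

- It is $0$ for $u<0$.
- Among the nodes $u=1,\frac12,\dots,2^{-J}$, it is $1$ at $2^{-j}$ and $0$ at the others.
- It is linear between consecutive nodes and constant on $0\le u\le2^{-J}$.

These functions sum to $1$ on $[-1,1]$. Put $\Psi_j(t)=\int_0^t\chi_j$ and $a_j=\Psi_j(1)$. Then
$$\sum_j\Psi_j=\mathrm{clip},\qquad |\Psi_j|\le a_j,\qquad \sum_ja_j=1.\tag{2}$$
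Explicitly, $a_0=\frac14$, $a_j=\frac34 2^{-j}$ for $0<j<J$, and $a_J=\frac32 2^{-J}$.

> **Algorithm 1: Random width**
>
> 1. Draw $j\in\{0,\dots,J\}$ with probability $a_j$.
> 2. If $j=J$, return $0$.
> 3. Compute the first $d_j=2^jl$ Fourier features of $\mathbf x$.
> 4. Return $\Psi_j(\hat f_{d_j}(\mathbf x))/a_j$.

The width in Algorithm 1 does not depend on the input, the kernel or the machine. The second algorithm looks at the features before deciding whether to compute more. It runs in stages $j=0,\dots,J$. Stage $j$ reads $c_j$ features and produces an estimate $t_j$ and a radius $\tau_j\ge0$, with $\tau_J=0$. Each application specifies $J$ and the stages.

> **Algorithm 2: Sequential width**
>
> 1. Draw $U$ uniformly from $[0,1)$.
> 2. For $j=0,\dots,J$, compute $(t_j,\tau_j)$. If $\lfloor t_j-\tau_j+U\rfloor=\lfloor t_j+\tau_j+U\rfloor$, return this integer.

### 3.2 Approximation Analysis

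We begin with a standard median-of-means bound and a lemma on Algorithm 2.

**Proposition 1.** *Let $\bar t$ be the median of an odd number $K\ge3$ of independent variables with mean $t$ and variance at most $\sigma^2$. Then $\mathbb E(|\bar t-t|-8\sigma)_+\le8\sigma4^{-K}$.*

*Proof.* If $|\bar t-t|>u$, at least half of the variables deviate by more than $u$. Chebyshev's inequality and a union bound give probability at most $(2\sigma/u)^K$. Integrate over $u\ge8\sigma$. □

**Lemma 1.** *Fix $t\in\mathbb R$, and let the pairs $(t_j,\tau_j)$ be independent of $U$. The output $g$ of Algorithm 2 satisfies*
$$\mathbb E\big|g-\lfloor t+U\rfloor\big|\le e:=\sum_j\mathbb E(|t_j-t|-\tau_j)_+,$$
*and $\mathbb E(1-yg)_+\le(1-yt)_++e$ for both labels. The expected number of features read is at most*
$$c_0+\sum_{j\ge1}c_j\,\mathbb E\min(1,2\tau_{j-1}).$$

*Proof.* Let $t_j'$ be the point of $[t_j-\tau_j,t_j+\tau_j]$ nearest to $t$. If the algorithm stops at stage $j$, then $g=\lfloor t_j'+U\rfloor$. The map $t\mapsto\lfloor t+U\rfloor$ is nondecreasing and has mean $t$, so
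$$\mathbb E_U\big|\lfloor t_j'+U\rfloor-\lfloor t+U\rfloor\big|=|t'_j-t|=(|t_j-t|-\tau_j)_+ .$$
Summing over $j$ proves the first claim.

The hinge loss is affine between consecutive integers, so $\mathbb E(1-y\lfloor t+U\rfloor)_+=(1-yt)_+$. It is also 1-Lipschitz, which gives the second claim.

Stage $j$ runs only if the two integers of stage $j-1$ differ. Over $U$, this has probability $\min(1,2\tau_{j-1})$. □

We now state the main upper bounds.

**Theorem 1.** *Algorithm 1 uses at most $lJ$ features in expectation and never more than $l^2$. For every $\mathbf x$ and $y$, its output $g$ satisfies*
$$\mathbb E(1-yg)_+\le(1-yf(\mathbf x))_++\frac{2B^2J+2}{l}.$$

*Proof.* The mean width is $\sum_{j<J}a_j2^jl\le lJ$, and the largest width is $2^{J-1}l\le l^2$.

For $j<J$, the derivative $\Psi_j'=\chi_j$ is $2^{j+1}$-Lipschitz on $\mathbb R$. By Taylor's theorem and Eq. (1),
$$\big|\mathbb E\Psi_j(\hat f_{d_j}(\mathbf x))-\Psi_j(f(\mathbf x))\big|\le2^j\cdot\frac{2B^2}{2^jl}=\frac{2B^2}{l}.$$
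Also $|\Psi_J|\le a_J\le2/l$. Since $\mathbb Eg=\sum_{j<J}\mathbb E\Psi_j(\hat f_{d_j}(\mathbf x))$, Eq. (2) yields
$$|\mathbb Eg-\mathrm{clip}(f(\mathbf x))|\le(2B^2J+2)/l.$$
Finally, $|g|\le1$ implies $\mathbb E(1-yg)_+=1-y\,\mathbb Eg$, and $1-y\,\mathrm{clip}(t)\le(1-yt)_+$ for all $t$. □

**Theorem 2.** *Algorithm 2 has the following two instances.*

*(a) For a shift-invariant kernel and every $\mathbf x,y$, it achieves $\mathbb E(1-yg)_+\le(1-yf(\mathbf x))_++\varepsilon$ with an expected $O(B^2/\varepsilon)$ Fourier features.*

*(b) For any kernel with $k(\mathbf x,\mathbf x)\le1$, it achieves $R(g)\le R(f)+\varepsilon$ with an expected $O(B^2\varepsilon^{-1}\log^2(1/\varepsilon))$ features $k(\mathbf x_s,\cdot)$, where the $\mathbf x_s$ are independent draws from $\mu$.*

*Proof.* In both parts take $t=f(\mathbf x)$, $J=\lceil\log_2(1/\varepsilon)\rceil$, and $\tau_j=2^{-j}$ for $j<J$.

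(a) Let $t_j$ be the median of $2(J-j)+1$ independent copies of $\hat f_d(\mathbf x)$, with $d=\lceil128B^24^j\rceil$. By Eq. (1), each copy has standard deviation at most $2^{-j}/8$. Proposition 1 gives
$$e\le\sum_{j<J}2^{-j}4^{-2(J-j)-1}+2^{-J}/8\le\varepsilon .$$
The expected number of features is at most
$$CB^2\sum_{j\le J}(2(J-j)+1)\,2^j=O(B^22^J)=O(B^2/\varepsilon).$$

(b) We use the least-mean-squares recursion with its usual analysis [Cesa-Bianchi *et al.*, 1996]. Let $f_0=0$ and $f_s=f_{s-1}+(f-f_{s-1})(\mathbf x_s)\,k(\mathbf x_s,\cdot)$. Expanding the square gives
$$\|f-f_s\|_{\mathcal H}^2\le\|f-f_{s-1}\|_{\mathcal H}^2-(f-f_{s-1})(\mathbf x_s)^2 .$$
Hence $\sum_{s\ge0}\mathbb E(f-f_s)(\mathbf x)^2\le B^2$. By convexity, $\bar f_d=\frac1d\sum_{s<d}f_s$ has mean squared error at most $B^2/d$, and it uses fewer than $d$ features.

Let $t_j=\bar f_{c_j}(\mathbf x)$ with $c_j=\lceil2^{j+2}JB^2/\varepsilon\rceil$. Since $(u-\tau)_+\le u^2/(4\tau)$, each stage $j<J$ contributes at most $\varepsilon/(16J)$ to $\mathbb E_{\mathbf x}e$. Stage $J$ contributes at most $(B^2/c_J)^{1/2}\le\varepsilon/2$. The expected count is $O(\sum_jc_j2^{-j})=O(B^2J^2/\varepsilon)$. □

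**Remark.** Rounding with a common $U$ commutes with maxima and with integer shifts. It therefore preserves the mean of $\max_i(t_i+b_i)$ for integers $b_i$, and of any linear combination of such maxima. This covers the multiclass losses $\max_i(t_i+\mathbf 1[i\ne y])-t_y$ and $\sum_{i\ne y}(1+t_i-t_y)_+$. Running Algorithm 2 on each score with the same $U$ gives the same dependence on $\varepsilon$ for any fixed number of classes.

We next add data dependence. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator $\mathbb E\,k(\mathbf x,\cdot)\otimes k(\mathbf x,\cdot)$, with eigenfunctions $G_i$ orthonormal in $\mathcal H$. When $\mu$ is uniform on a dataset, the $\lambda_i$ are the eigenvalues of $\mathbf K/n$, and the $G_i$ are the principal features that TEFM aims to approximate. Define
$$\sigma_i=B\sqrt{\lambda_i},\qquad D(\varepsilon)=\#\{i:\sigma_i>\varepsilon\},\qquad S(\varepsilon)=\sum_{i\le D(\varepsilon)}\min(1,\sigma_i).$$

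**Theorem 3.** *The first $D=D(\varepsilon)$ principal features admit a linear predictor with risk at most $R(f)+\varepsilon$. Given also the norms of their dyadic tails as features, Algorithm 2 attains risk $R(f)+2\varepsilon$ while reading an expected $O\big((1+S(\varepsilon))\log(B/\varepsilon)\big)$ features.*

*Proof.* Let $\beta_i=\langle f,G_i\rangle_{\mathcal H}$ and $t=\sum_{i\le D}\beta_iG_i(\mathbf x)$. Then $\mathbb E(f(\mathbf x)-t)^2=\sum_{i>D}\beta_i^2\lambda_i\le\varepsilon^2$, which proves the first claim. If $D=0$, return $0$.

Otherwise let $J=\lceil\log_2D\rceil$, and let stage $J$ compute $t$ exactly. At stage $j<J$, put $s=2^j$. Read $G_1(\mathbf x),\dots,G_s(\mathbf x)$ and the tail norm
$$\nu=\Big(\sum_{s<i\le D}G_i(\mathbf x)^2\Big)^{1/2}\le1 .$$

We estimate the rest of $t$ by $\ell_2$-sampling [Clarkson *et al.*, 2012]. Let $W=\sum_{s<i\le D}\beta_i^2\le B^2$; if $W=0$, nothing remains to estimate. Draw $i\in(s,D]$ with probability $\beta_i^2/W$ and form $WG_i(\mathbf x)/\beta_i$. This is unbiased and has second moment at most $B^2\nu^2$.

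Let $t_j$ be $\sum_{i\le s}\beta_iG_i(\mathbf x)$ plus the median of $K$ averages of $s$ such samples each, and let $\tau_j=8B\nu/\sqrt s$. By Proposition 1, $e\le28B4^{-K}\le\varepsilon$ for an odd $K=O(\log(B/\varepsilon))$.

We have $c_j\le(K+2)2^j$ and $B^2\,\mathbb E\nu^2=\sum_{s<i\le D}\sigma_i^2$. By Lemma 1 and Jensen's inequality, the expected count is at most
$$CK\Big(1+\sum_s\min\Big\{s,\ \Big(s\sum_{s<i\le D}\sigma_i^2\Big)^{1/2}\Big\}\Big).$$
Here and below, $s$ and $s'$ range over the powers of two less than $D$. The terms with $\sigma_s\ge1$ sum to at most $2S(\varepsilon)$. For the others, split each tail into dyadic blocks. Their sum is at most
$$\sum_{s:\,\sigma_s<1}\sqrt s\sum_{s'\ge s}\sqrt{s'}\,\sigma_{s'}\le\frac72\sum_{s'}s'\min(1,\sigma_{s'})\le7S(\varepsilon).\qquad\square$$

For example, fix $B$ and let $\lambda_i\asymp i^{-a}$, so that $D\asymp\varepsilon^{-2/a}$. For $1<a<2$ we get $S\asymp\varepsilon D$. For $a\ge2$, the mean number of features is only polylogarithmic in $1/\varepsilon$.

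### 3.3 Impact on Learning Tasks

Stochastic gradient descent on $n$ examples returns a machine of norm at most $B$. Its expected risk is within $O(B/\sqrt n)$ of the best such machine. Theorem 2(a) with $\varepsilon=B/\sqrt n$ keeps this guarantee at an expected $O(B\sqrt n)$ features per prediction.

One can also draw the width before training, so that the training examples have the same small mean width. Draw $j$ as in Algorithm 1, and output $g=0$ if $j=J$. Otherwise put $\mathbf Z(\mathbf x)=d_j^{-1/2}(\phi(\mathbf x,\omega_s))_{s\le d_j}$ and $g_{\mathbf v}=\Psi_j(\mathbf v^T\mathbf Z)/a_j$. Output $g=g_{\hat{\mathbf v}}$, where
$$\hat{\mathbf v}\in\arg\min_{\mathbf v}\ \hat R(g_{\mathbf v})+\kappa_j\|\mathbf v\|,\qquad\kappa_j=\frac{14}{a_j\sqrt n},\tag{3}$$
and $\hat R$ is the empirical hinge risk.

**Theorem 4.** *This learner computes an expected $lJ$ or fewer features per example. For every distribution and every $f$ with $\|f\|_{\mathcal H}\le B$,*
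$$R(g)\le R(f)+\frac{2B^2J+2}{l}+\frac{14J(B+1)+1}{\sqrt n},$$
*where $R(g)$ is averaged over the sample, the width and the features.*

*Proof.* Condition on $j<J$ and on the features. Put $L=1/a_j\ge1$ and, for $i\ge0$,
$$\Delta_i=\sup_{\|\mathbf v\|\le2^i}|R(g_{\mathbf v})-\hat R(g_{\mathbf v})|.$$
The loss $1-yg_{\mathbf v}$ lies in $[0,2]$. The function $\Psi_j/a_j$ is $L$-Lipschitz and vanishes at $0$, and $\|\mathbf Z\|\le\sqrt2$. Symmetrization and contraction [Ledoux and Talagrand, 1991] give $\mathbb E\Delta_i\le6L2^i/\sqrt n$. The bounded-differences inequality gives $\mathbb P(\Delta_i>\mathbb E\Delta_i+u)\le e^{-nu^2/2}$. Hence
$$\xi:=\sum_{i\ge0}\big(\Delta_i-7L2^i/\sqrt n\big)_+\quad\text{satisfies}\quad\mathbb E\xi\le n^{-1/2}\sum_{i\ge0}e^{-4^i/2}\le n^{-1/2}.$$
For every $\mathbf v$, we now have $R(g_{\mathbf v})\le\hat R(g_{\mathbf v})+\kappa_j(1+\|\mathbf v\|)+\xi$.

Compare $\hat{\mathbf v}$ in Eq. (3) with $\mathbf v^*=d_j^{-1/2}(\beta(\omega_s))_{s\le d_j}$. This vector is independent of the sample and has $\mathbb E\|\mathbf v^*\|\le B$. Averaging over the sample and the features,
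$$\mathbb ER(g_{\hat{\mathbf v}})\le\mathbb ER(g_{\mathbf v^*})+\kappa_j(B+1)+n^{-1/2}.$$
Now average over $j$. The predictor $g_{\mathbf v^*}$ is the output of Algorithm 1, and $\sum_{j<J}a_j\kappa_j=14J/\sqrt n$. Theorem 1 completes the proof. □

### 3.4 Computation Analysis

Table 1 compares the methods at excess risk $\tilde O(n^{-1/2})$ with $B$ fixed.

| Method | Features per prediction |
|---|---|
| Kernel SVM | $O(n)$ |
| RKS | $O(n)$ |
| Any label-independent fixed-width map, including TEFM | $\tilde\Omega(n)$ in the worst case |
| Algorithm 1 | $O(\sqrt n\log n)$ on average |
| Algorithm 2, Fourier features | $O(\sqrt n)$ on average |
| Algorithm 2, any bounded kernel | $O(\sqrt n\log^2n)$ on average |

Table 1: Feature counts at the statistical accuracy of the SVM.

In Theorems 1 and 2, prediction time is proportional to the number of features times the cost of one feature. That cost is $O(m)$ for a Fourier feature. The weights are computed once, and $\tilde O(n)$ of them are stored. Theorem 3 counts a principal feature as one unit, as TEFM does, although computing one costs more.

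## 4 Optimality

A *feature pool* is a list of $M$ arbitrary functions of $\mathbf x$, each with $b\ge1$ output bits. It may be random, and it may depend on the kernel, on $\mu$ and on unlabeled data. It may not depend on the labels.

A *reader* knows the full joint distribution of $(\mathbf x,y)$. It reads features of $\mathbf x$ in any adaptive order and outputs a real number. A scheme is *$\varepsilon$-accurate* if, for every conditional distribution of the labels, its risk is at most $\inf_{\|f\|_{\mathcal H}\le B}R(f)+\varepsilon$.

The predictors of Theorems 1–3 fit this model with $b+\log M=O(\log(B/\varepsilon))$. Their pools have size $\mathrm{poly}(B/\varepsilon)$. Rounding the features to precision $\eta$ moves each estimate and radius by at most $\eta\cdot\mathrm{poly}(B/\varepsilon)$ in expectation.

### 4.1 A Hard Family

Let $r\ge16$ and $0<\delta\le1$. Let $\mathbf x$ be uniform on $\{\pm1\}^r$. For $\mathbf w\in\{\pm1\}^r$, put $z=\mathbf w^T\mathbf x/\sqrt r$, and set $y=-1$ exactly when $z>3$. The law of $\mathbf x$ is the same for all $\mathbf w$.

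The machine $f_{\mathbf w}=1-\delta(z-3)$ has zero loss on positive examples. On negative examples its loss is at most $2$, and at most $2-\delta$ if $z\ge4$. Let $c_0=\inf_{r\ge16}\mathbb P(z\ge4)$, which is positive by the central limit theorem. Then $R(f_{\mathbf w})\le2\,\mathbb P(y=-1)-c_0\delta$.

For any predictor $g$, put $q=(1-\mathrm{clip}(g))/2\in[0,1]$. Then $R(g)\ge2\,\mathbb P(y=-1)+2\,\mathbb E[yq]$, so
$$R(g)-R(f_{\mathbf w})\ge c_0\delta-\Gamma_{\mathbf w},\qquad\Gamma_{\mathbf w}:=-2\,\mathbb E[yq].\tag{4}$$

Let $\rho=r^{-1/2}$ and $\Lambda=\prod_i(1+\rho x_iw_i)$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le\frac14$, we have $\Lambda\ge e^{z-1}$. In particular $\Lambda\ge4$ when $y=-1$. Therefore
$$\Gamma_{\mathbf w}\le\mathbb E[q(\Lambda-2)].\tag{5}$$

Let $\Gamma$ be the average of $\Gamma_{\mathbf w}$ over uniform $\mathbf w$. We bound it with three known results.

**Proposition 2** (hypercontractivity; see [O'Donnell, 2014]). *Let $TF(\mathbf w)=\mathbb E_{\mathbf x}[F(\mathbf x)\Lambda]$. For $p\ge1$, $\|TF\|_p\le\|F\|_{1+\rho^2(p-1)}$.*

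For a nonempty set $A$ and $F_A=\mathbf 1_A/\mu(A)$, this gives
$$\mathbb E_{\mathbf w}(TF_A)^p\le\mu(A)^{-p^2/r}.\tag{6}$$

**Proposition 3** [Haussler, 1995]. *A set class of VC dimension at most $V$ has an $\eta$-cover in $L_1(\mu)$ of size at most $e(V+1)(2e/\eta)^V$.*

**Proposition 4** [Hadar *et al.*, 2019]. *Let $\bar P$ be the uniform law of $(\mathbf x,\mathbf w)$, and let $P=\Lambda\bar P$. Let $\Pi$ be the transcript of a finite private-coin protocol between parties holding $\mathbf x$ and $\mathbf w$. Then $\mathrm{KL}(P_\Pi\|\bar P_\Pi)\le C\rho^2H_P(\Pi)$.*

We include a short proof of this version, in which the constant is not optimized.

*Proof.* Information quantities are taken under $P$. The probability of a transcript given $(\mathbf x,\mathbf w)$ is a function of $\mathbf x$ times a function of $\mathbf w$. Hence $\bar P(\cdot\mid\Pi)$ is a product measure. With $V_i=(\Pi,x_{<i},w_{>i})$, the chain rule gives
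$$\mathrm{KL}(P_\Pi\|\bar P_\Pi)\le I(\mathbf x;\mathbf w)-I(\mathbf x;\mathbf w\mid\Pi)\le\sum_i\big[I(x_i;w_i)-I(x_i;w_i\mid V_i)\big].\tag{7}$$

By the same factorization, the law of $(x_i,w_i)$ given $V_i$ is proportional to $(1+\rho x_iw_i)(1+\alpha_ix_i)(1+\alpha_i'w_i)$ for some $\alpha_i,\alpha_i'\in[-1,1]$. Write its mutual information as $F(\rho,\alpha_i,\alpha_i')$. We claim that
$$F(\rho,0,0)-F(\rho,\alpha,\alpha')\le C\rho^2(\alpha^2+\alpha'^2).\tag{8}$$
If $\alpha^2+\alpha'^2\ge\frac14$, this follows from $F(\rho,0,0)\le\rho^2$. On the compact set $|\rho|\le\frac14$, $\alpha^2+\alpha'^2\le\frac14$, the function $F$ is smooth, nonnegative and zero at $\rho=0$. So $F/\rho^2$ is smooth there. It is also invariant under $(\alpha,\alpha')\mapsto(-\alpha,-\alpha')$, and Taylor's theorem gives Eq. (8).

Given $w_i$, conditioning on $V_i$ moves the mean of $x_i$ by $|\alpha_i|(1-\rho^2)/(1+\rho w_i\alpha_i)\ge\frac34|\alpha_i|$. Pinsker's inequality and the independence of the coordinate pairs give
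$$\tfrac14\sum_i\mathbb E\alpha_i^2\le\sum_iI(x_i;V_i\mid w_i)\le\sum_iI(x_i;\Pi\mid x_{<i},\mathbf w)\le H_P(\Pi).$$
The same holds for $\alpha_i'$, with the coordinates in reverse order. Combine these bounds with Eqs. (7) and (8). □

**Lemma 2.** *On the hard family, the following hold.*

*(a) A reader using at most $N$ features in expectation has $\Gamma\le C\big(N(b+\log M)+1\big)/r$.*

*(b) Let $p=2\log_2(2/\varepsilon)$ and $r\ge p^2$. If the pool has $l$ features and $\Gamma\ge\varepsilon$, then $lb\ge r/(2p)$.*

*(c) Fix $l\ge1$ real-valued features independent of $\mathbf w$. Suppose that, for each $\mathbf w$, the predictor is a nondecreasing function of an affine function of them. If $\Gamma\ge\varepsilon$, then $l\ge cr/\log^2(1/\varepsilon)$.*

*Proof.* We may fix the randomness of the features. In (a) this is because the bound is affine in $N$. In (b) and (c), some realization has $\Gamma\ge\varepsilon$.

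(a) View the reader as a protocol, assuming that it never reads a feature twice. In each round, the party holding $\mathbf w$ sends a continue bit and a feature index, and the other party replies with $b$ bits. At the end, the first party sends a stop bit and then a bit that is $1$ with probability $q$. Under $\bar P$, the expected length is at most $L=C(N(b+\log M)+1)$. By Eq. (5),
$$\Gamma\le P(\text{last bit}=1)-2\bar P(\text{last bit}=1).$$

On each path of the protocol tree, cut at the first node $u$ with $P(u)>2\bar P(u)$. Call the set of these nodes $E$. Leaves with no such node on their path contribute nonpositively above, so $\Gamma\le P(E)$.

Let $\Pi$ be the transcript of the cut protocol. Its expected length under $P$ is the sum of $P(u)$ over its internal nodes. Each of these has $P(u)\le2\bar P(u)$, so $H_P(\Pi)\le2L$. On the other hand,
$$\mathrm{KL}(P_\Pi\|\bar P_\Pi)=\sum_{\text{leaves }u}\Big[P(u)\ln\frac{P(u)}{\bar P(u)}-P(u)+\bar P(u)\Big]\ge\big(\ln2-\tfrac12\big)P(E),$$
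because every summand is nonnegative. Proposition 4 now gives $\Gamma\le CL/r$.

(b) The features partition the cube into at most $2^{lb}$ cells $A$. For each $\mathbf w$, the mean of $q$ is constant on each cell. Use Eq. (5), the inequality $(t-2)_+\le2^{1-p}t^p$ for $t\ge0$, Eq. (6), and concavity:
$$\varepsilon\le\sum_A\mu(A)\,\mathbb E_{\mathbf w}(TF_A-2)_+\le2^{1-p}\sum_A\mu(A)^{1-p^2/r}\le2^{1-p+lbp^2/r}.$$
Thus $lbp^2/r\ge p/2$.

(c) We have $q=\int_0^1\mathbf 1[q>u]\,du$, a mixture of indicators of halfspaces in feature space. These sets have VC dimension at most $l+1$. By Proposition 3, they have an $\varepsilon/8$-cover $\mathcal A$ of size at most $(C/\varepsilon)^{l+1}$. Hence
$$\Gamma_{\mathbf w}\le\varepsilon/4+\max_{A\in\mathcal A}\big(-2\,\mathbb E[y\mathbf 1_A]\big).$$

If the term of some $A$ exceeds $\varepsilon/4$, then $\mu(A)>\varepsilon/8$, and $TF_A(\mathbf w)>2$ by Eq. (5). Take $p=r/(2\log_2(8/\varepsilon))$. If $p<1$, the claim is trivial. Otherwise, Eq. (6) and Markov's inequality bound the probability of this event by $2^{-p}(8/\varepsilon)^{p^2/r}=2^{-p/2}$. Since $\Gamma_{\mathbf w}\le2$,
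$$\varepsilon\le\Gamma\le\varepsilon/2+2(C/\varepsilon)^{l+1}2^{-p/2}.$$
Taking logarithms proves the claim. □

### 4.2 Lower Bounds

**Theorem 5.** *Let $B\ge12$, and let $\varepsilon$ be below an absolute constant. For the Gaussian kernel $e^{-\|\mathbf x-\mathbf x'\|^2/2}$ in dimension $\Theta(B^2/\varepsilon^2)$, there is an input law for which every $\varepsilon$-accurate scheme satisfies the following.*

*(a) If it reads at most $N$ features in expectation from a pool, then*
$$N\ge\frac{cB^2}{\varepsilon\,(b+\log M)}.$$

*(b) If it uses a fixed map of $l$ features of $b$ bits and any decoder, then*
$$l\ge\frac{cB^2}{\varepsilon^2\,b\log(1/\varepsilon)}.$$

*(c) If it uses $l$ label-independent real features and an affine predictor, possibly clipped or thresholded, then*
$$l\ge\frac{cB^2}{\varepsilon^2\log^2(1/\varepsilon)}.$$

*Proof.* Take $r=\lfloor(c_0B/(4\varepsilon))^2\rfloor$ and $\delta=B/(2\sqrt r)$, so that $c_0\delta\ge2\varepsilon$. For small $\varepsilon$, we have $\delta\le1$ and $r\ge\max\{16,\,4\log_2^2(2/\varepsilon)\}$.

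Use the unit vectors $\mathbf a=\mathbf x/\sqrt r$ as inputs. The function $e^{-\|\mathbf a\|^2/2}(u_0+\mathbf u^T\mathbf a)$ has squared norm $u_0^2+\|\mathbf u\|^2$ in $\mathcal H$. So, on these inputs, $f_{\mathbf w}$ agrees with a function of squared norm
$$e\big((1+3\delta)^2+\delta^2r\big)\le e(16+B^2/4)\le B^2 .$$
By Eq. (4), accuracy forces $\Gamma\ge\varepsilon$. The three claims follow from the three parts of Lemma 2. □

Part (a) matches Theorem 2(a) up to a logarithm. Parts (b) and (c) match RKS up to logarithms, since Eq. (1) gives $R(\hat f_l)\le R(f)+B\sqrt{2/l}$. Part (c) applies to both TEFM algorithms, however many Fourier features they compress.

**Theorem 6.** *Let $B,\varepsilon$ be as in Theorem 5, and let $\frac12=\lambda_1\ge\dots\ge\lambda_m>0$ have sum at most $1$. There is a shift-invariant kernel and an input law with these eigenvalues for which the following holds. Every $\varepsilon$-accurate reader using at most $N$ features in expectation, and every $\varepsilon$-accurate fixed map of $l$ features of $b$ bits, satisfy respectively*
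$$N(b+\log M)+1\ge\frac{c\,S(C\varepsilon)}{\log(B/\varepsilon)},\qquad lb+\log(1/\varepsilon)\ge\frac{c\,D(C\varepsilon)}{\log(1/\varepsilon)}.$$

*Proof.* Let $\mu$ be uniform on $\{\pm1\}^m$, and let
$$k(\mathbf x,\mathbf x')=\lambda_1+\sum_{i\ge2}\lambda_i\cos\big(\pi(x_i-x_i')/2\big).$$
On the cube this equals $\lambda_1+\sum_{i\ge2}\lambda_ix_ix_i'$, which has the required eigenvalues.

Put $D=D(4\varepsilon/c_0)$. For $17\le i\le D$, place the hard family on coordinates $2,\dots,i$, with $r=i-1$ and $\delta=\min(1,\sigma_i)/2$. The other coordinates can be treated as randomness of the features. Then
$$\|f_{\mathbf w}\|_{\mathcal H}^2\le2(1+3\delta)^2+\delta^2/\lambda_i\le B^2,$$
and $c_0\delta\ge2\varepsilon$. Eq. (4) gives $\Gamma\ge c_0\delta/2\ge\varepsilon$. By Lemma 2(a),
$$N(b+\log M)+1\ge c\,i\min(1,\sigma_i).$$
This is trivial for $i\le16$ after reducing $c$. Divide by $i$ and sum over $i\le D$. Since $D\le B^2/\varepsilon^2$, the first bound follows.

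For the second bound, apply Lemma 2(b) with $i=D$. If $D$ is too small for that lemma, then $D=O(\log^2(1/\varepsilon))$ and the bound is trivial. □

## 5 Conclusion

For the SVM, $l$ features can do the work of $l^2$ when $l$ is an average. In the worst case, data-dependent compression to a fixed width cannot deliver this saving. Plain Fourier features with a variable width deliver it for every distribution. Up to logarithms, the optimal counts are $B^2/\varepsilon^2$ at fixed width and $B^2/\varepsilon$ on average. For a given spectrum they are $D(\varepsilon)$ and $S(\varepsilon)$, up to logarithms and constant factors in $\varepsilon$. It remains open whether the guarantee of Theorem 4 can be reached in expected training time $\tilde O(nl)$.

## References

[Bach, 2017] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 18, 2017.

[Bertsimas *et al.*, 1999] D. Bertsimas, C.-P. Teo, and R. Vohra. On dependent randomized rounding algorithms. *Operations Research Letters*, 24, 1999.

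[Broadie *et al.*, 2011] M. Broadie, Y. Du, and C. Moallemi. Efficient risk estimation via nested sequential simulation. *Management Science*, 57, 2011.

[Cesa-Bianchi *et al.*, 1996] N. Cesa-Bianchi, P. Long, and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7, 1996.

[Cesa-Bianchi *et al.*, 2015] N. Cesa-Bianchi, Y. Mansour, and O. Shamir. On the complexity of learning with kernels. In *COLT*, 2015.

[Chen *et al.*, 2015] X. Chen, H. Yang, I. King, and M. R. Lyu. Training-efficient feature map for shift-invariant kernels. In *IJCAI*, 2015.

[Clarkson *et al.*, 2012] K. Clarkson, E. Hazan, and D. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM*, 59, 2012.

[Cotter *et al.*, 2013] A. Cotter, S. Shalev-Shwartz, and N. Srebro. Learning optimally sparse support vector machines. In *ICML*, 2013.

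[DeCoste, 2002] D. DeCoste. Anytime interval-valued outputs for kernel machines: Fast support vector machine classification via distance geometry. In *ICML*, 2002.

[Giles and Haji-Ali, 2019] M. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 7, 2019.

[Hadar *et al.*, 2019] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[Haussler, 1995] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.

[Huber, 2016] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 25, 2016.

[Ledoux and Talagrand, 1991] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

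[Li *et al.*, 2021] Z. Li, J.-F. Ton, D. Oglic, and D. Sejdinovic. Towards a unified analysis of random Fourier features. *JMLR*, 22, 2021.

[Nacu and Peres, 2005] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15, 2005.

[O'Donnell, 2014] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Rahimi and Recht, 2007] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[Rahimi and Recht, 2009] A. Rahimi and B. Recht. Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning. In *NIPS*, 2009.

[Rhee and Glynn, 2015] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

[Rudi and Rosasco, 2017] A. Rudi and L. Rosasco. Generalization properties of learning with random features. In *NIPS*, 2017.

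[Steinwart, 2003] I. Steinwart. Sparseness of support vector machines. *JMLR*, 4, 2003.

[Sun *et al.*, 2018] Y. Sun, A. Gilbert, and A. Tewari. But how does it work in theory? Linear SVM with random features. In *NeurIPS*, 2018.
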